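# ON SYMMETRIC QUASI-EQUILIBRIA IN NONCOMPACT SETS AND CYCLES OF BEST REPLIES

Claude

*Autonomous unpublished manuscript*

We extend the Noor–Oettli theorem on symmetric quasi-equilibria to noncompact convex sets. Keep its other assumptions, and suppose that the $n$-th iterate of the best reply mapping is locally compact and that all sequences of best replies cluster in one compact set. Then a solution exists if, for one prime $p>n$, the $p$-cycles along which the mapping is nowhere locally compact form a set of genus less than $2\lfloor p/n\rfloor$. This bound is best possible for every $n\ge 2$ and every prime $p>n$.

## 1. Introduction and formulation of the problem.

A *quasi-equilibrium problem* asks for $(\bar x,\bar y)\in C\times D$ such that

$$\bar x\in S(\bar x),\quad \bar y\in T(\bar x),\quad f(x,\bar y)\ge f(\bar x,\bar y)\quad\forall x\in S(\bar x).\tag{1}$$

The sets $C\subset X$, $D\subset Y$ are convex, and all vector spaces in this paper are real, locally convex and separated. For $Y=X^*$ and $f(x,y)=\langle x,y\rangle$ one obtains quasi-variational inequalities, and among them complementarity problems.

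Noor and Oettli [18] derive the solvability of (1) from that of the *symmetric quasi-equilibrium problem*. Its data are $S:C\times D\rightrightarrows C$, $T:C\times D\rightrightarrows D$, $f,g:C\times D\to\mathbb R$, and one requires

$$\begin{aligned}&\bar x\in S(\bar x,\bar y),\quad f(x,\bar y)\ge f(\bar x,\bar y)\quad\forall x\in S(\bar x,\bar y),\\ &\bar y\in T(\bar x,\bar y),\quad g(\bar x,y)\ge g(\bar x,\bar y)\quad\forall y\in T(\bar x,\bar y).\end{aligned}\tag{2}$$

The solutions of (2) are the fixed points of the *best reply mapping*

$$\Phi(x,y):=\operatorname*{argmin}_{S(x,y)}f(\cdot,y)\times\operatorname*{argmin}_{T(x,y)}g(x,\cdot).\tag{3}$$

Theorem 1 of [18] yields a solution when $C$ and $D$ are compact and the data satisfy certain semicontinuity and convexity conditions. Our subject is the compactness assumption.

One way to relax it is to impose coercivity ([18], Theorem 3, and [7]). We follow the other way, which asks for compactness of the replies. By Himmelberg's theorem [14] it is enough that $\Phi$ have its range in a compact subset of $C\times D$. The asymptotic fixed point theorems of Browder [4] and Nussbaum [19], and their multivalued versions [9], allow compactness to appear only in the long run. They still need $\Phi$ itself to be locally compact, or condensing, on a suitable region; see also [17], [23].

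We assume local compactness only for an iterate $\Phi^n$, together with a compact set in which all sequences of best replies cluster. Under the remaining assumptions of [18] we then prove an alternative. Either (2) is solvable, or for *every* prime $p>n$ the cycles of $p$ best replies, at no point of which $\Phi$ is locally compact, form a set of genus at least $2\lfloor p/n\rfloor$. For compact $C$ and $D$ there are no such cycles, and the theorem of Noor and Oettli results.

The closest earlier work is that of Steinlein [21], [22]. To him is due the idea of obtaining fixed points from a bound on the genus of the set of $p$-periodic points, for single-valued mappings with a compact iterate in normed spaces. Here the mappings are multivalued, the spaces are locally convex, the iterate need only be locally compact, and only the cycles just described are counted. Moreover we find the exact bound: for every $n\ge2$ and every prime $p>n$ there is an unsolvable problem in which the genus equals $2\lfloor p/n\rfloor$.

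It is asserted in [5] that for single-valued mappings in Banach spaces a compact iterate suffices by itself. Our extremal examples are incompatible with that assertion. We make no use of [5] and have not located the source of the disagreement; the examples are verified in full below.

Section 2 contains the solvability results. They rest on a fixed point theorem, which is proved in Section 3. In Section 4 we show that the bound cannot be raised.

## 2. Solvability results.

Let $Z$ be a convex set and $\Phi:Z\rightrightarrows Z$. We say that $\Phi$ is *compact on* $A\subset Z$ if $\Phi(A)$ lies in a compact subset of $Z$. A point is *regular* if $\Phi$ is compact on one of its neighbourhoods in $Z$, and *singular* otherwise. The singular points form a closed set. If there are none, $\Phi$ is *locally compact*. An *orbit* is a sequence $(z_j)_{j\ge0}$ with $z_{j+1}\in\Phi(z_j)$.

For a prime $p$ we index the coordinates of $Z^p$ by $\mathbb Z_p$ and put

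$$\mathcal C_p:=\{z\in Z^p\mid z_j\in\Phi(z_{j-1})\ \forall j\},\qquad \mathcal S_p:=\{z\in\mathcal C_p\mid \text{all } z_j \text{ are singular}\}.$$

These are the sets of *$p$-cycles* and of *singular $p$-cycles*. The group $\mathbb Z_p$ acts on them by the shift $(\tau z)_j:=z_{j+1}$.

Let $J_k$ be the join of $k$ copies of $\mathbb Z_p$. We realize it as the set of nonnegative $k\times p$ matrices with total sum $1$ and at most one positive entry in each row, the action being the shift of columns. It is a free $\mathbb Z_p$-complex of dimension $k-1$. The *genus* $\gamma(A)$ of a compact $\mathbb Z_p$-space $A$ is the least $k$ for which a continuous equivariant mapping $A\to J_k$ exists. It is $0$ for $A=\emptyset$, and $\infty$ if there is no such $k$. If the action is free, then

$$\gamma(A)\le\dim A+1,\tag{4}$$

where $\dim$ is the covering dimension [24].

**Theorem 1.** *Consider problem (2), with $\Phi$ as in (3), and let $n\ge1$. Suppose that:*

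(i) *$C$ and $D$ are nonempty convex sets;*

(ii) *the values of $S$ and $T$ are nonempty, compact and convex, and both mappings are upper semicontinuous;*

(iii) *$f$ and $g$ are lower semicontinuous on $C\times D$, with $f$ quasi-convex in $x$ and $g$ quasi-convex in $y$;*

(iv) *$F(x,y):=\min_{S(x,y)}f(\cdot,y)$ and $G(x,y):=\min_{T(x,y)}g(x,\cdot)$ are upper semicontinuous;*

(v) *$\Phi^n$ is locally compact, and some compact subset of $C\times D$ contains a cluster point of every orbit of $\Phi$;*

(vi) *$\gamma(\mathcal S_p)<2\lfloor p/n\rfloor$ for at least one prime $p>n$.*

*Then (2) is solvable.*

*Proof.* The first factor of $\Phi(x,y)$ is the intersection of $S(x,y)$ with $\{\xi\in C\mid f(\xi,y)\le F(x,y)\}$. By (iii) and (iv) the latter set is convex, and as a function of $(x,y)$ it has a closed graph. So the intersection is nonempty, compact and convex, and it is upper semicontinuous in $(x,y)$ [2]. The second factor is treated alike. Hence Theorem 2 below applies to $\Phi$ on $Z:=C\times D$. □

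**Remark 1.** Assumptions (ii)–(iv) are those of [18], Theorem 1. If $C$ and $D$ are compact, then (v) holds with $n=1$ and $\mathcal S_p=\emptyset$, so that theorem is a special case.

Assumption (v) holds whenever $\Phi^n$ is compact on $C\times D$. For closed sets $C,D$ in normed spaces it also holds if $\Phi^n$ is compact on bounded sets and every orbit meets a fixed bounded set. Under (i)–(v) the sets $\mathcal C_p$ and $\mathcal S_p$ are compact; see Lemma 1.

The genus need not be computed in the following situations.

**Corollary 1.** *Under (i)–(v), each of the following conditions implies that (2) is solvable:*

(a) *for some prime $p>n$, every $p$-cycle passes through a regular point;*

(b) *for some prime $p>n$, $\dim\mathcal S_p\le2\lfloor p/n\rfloor-2$;*

(c) *all singular cycles lie in a compact set $N$ of finite dimension such that $\Phi(z)\cap N$ is totally disconnected for every $z\in N$.*

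*Proof.* Suppose there is no solution. Then no cycle is constant, so $\mathbb Z_p$ acts freely on $\mathcal S_p$. Now (a) gives (vi) trivially, and (b) gives it by (4).

In case (c), consider the projection $\mathcal S_p\to N$, $z\mapsto z_0$. On a connected subset of a fibre the coordinates $z_1,z_2,\dots$ are successively constant, so the fibres are totally disconnected. Such a mapping of compact spaces does not lower dimension ([8], Chapter 3). Thus $\dim\mathcal S_p\le\dim N$, and (b) holds for large $p$. In all cases Theorem 1 gives a contradiction. □

**Corollary 2.** *Assume (i)–(iv), and let some iterate of $S\times T$ have its range in a compact set $K\subset C\times D$. Let $N$ be the set of points of $K$ which are singular for $S\times T$. Then (2) is solvable if $N$ is totally disconnected. It is also solvable if $\dim N<\infty$ and the two minimizers in (3) are unique at every point of $N$.*

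*Proof.* Since $\Phi(z)\subset(S\times T)(z)$, assumption (v) holds and all singular cycles lie in $N$. Apply Corollary 1(c). □

**Remark 2.** Problem (1) is the case $g=0$ with $S,T$ independent of $y$. There (iv) is automatic if $S$ and $f$ are continuous. So these results also carry Theorem 2 of [18] over to noncompact sets, under (v) and (vi) or their substitutes above.

## 3. The fixed point theorem.

In this section $Z$ is a nonempty convex set, and $\Phi:Z\rightrightarrows Z$ is upper semicontinuous with nonempty, compact, convex values. Closures and boundaries are taken in $Z$ or $Z^p$. The letter $V$ stands for open, convex, symmetric neighbourhoods of $0$. A *polytope* is the convex hull of finitely many points of $Z$.

We use freely that upper semicontinuous compact-valued mappings have closed graphs, preserve compactness and can be composed [2]. Also, if $M$ is compact and $z^V\in M+V$ for every $V$, then the net $(z^V)$ has a cluster point in $M$.

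The first lemma is a standard argument for dissipative systems; compare [3].

**Lemma 1.** *Let $\Phi^n$ be locally compact, and let every orbit cluster in a fixed compact set $K_0\subset Z$. Then there is a nonempty compact $K\subset Z$ with $\Phi(K)\subset K$ such that, for every compact $M\subset Z$, $\Phi^j(M)\subset K$ for all large $j$. In particular all cycles lie in $K$.*

*Proof.* Choose an open $U\supset K_0$ and a compact $K_1\supset\Phi^n(U)$. The orbits starting in $M$ form a closed subset of the compact space $\prod_j\Phi^j(M)$, and each of them meets $U$. Hence they all meet $U$ within a bounded number of steps. So they all meet $K_1$ at a positive index not exceeding some $k(M)$.

Put $K:=\bigcup_{0\le j<k(K_1)}\Phi^j(K_1)$. An orbit starting in $K_1$ returns to $K_1$ at intervals of at most $k(K_1)$ steps, and therefore never leaves $K$. The assertions follow. □

Next we need a Schauder projection which is accurate on several scales at once.

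**Lemma 2.** *Let $\Theta:Z\rightrightarrows Z$ be upper semicontinuous with nonempty compact values. Let a nonempty compact $M\subset Z$, an integer $r\ge1$ and $V$ be given. Then there are a polytope $P$ and a continuous $\pi:Z\to P$ with the following property. If $y_0\in M$ and $y_{j+1}\in\Theta([y_j,\pi(y_j)])$ for $0\le j<r$, then*

$$y_j\in\Theta^j(M)+V,\qquad \pi(y_j)-y_j\in V\qquad(0\le j\le r).$$

*Proof.* Put $M_j:=\Theta^j(M)$ and $M^*:=M_0\cup\dots\cup M_r$. Choose successively $V_r\supset\dots\supset V_0$ with $3V_r\subset V$ and

$$\Theta\big((M_j+4V_j)\cap Z\big)\subset M_{j+1}+V_{j+1}.$$

Let $\|\cdot\|_j$ be the gauge of $V_j$, and $d_j(y):=\inf_{a\in M^*}\|y-a\|_j$. Take a finite $A\subset M^*$ with $M^*\subset A+V_0$. For $a\in A$ define

$$\beta_a(y):=\prod_{j=0}^r\Big((3-\|y-a\|_j)^++(d_j(y)-1)^+\Big).$$

For each $y$ some $\beta_a(y)$ is positive. This is clear if all $d_j(y)>1$. Otherwise let $i$ be the least index with $d_i(y)\le1$, and pick $a\in A$ with $\|y-a\|_i<3$. Then $\|y-a\|_j<3$ for all $j\ge i$, so every factor is positive.

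Set $\pi(y):=\sum_a\beta_a(y)a\big/\sum_a\beta_a(y)$. If $y\in M^*+V_j$, only points $a$ with $\|y-a\|_j<3$ contribute, so $\pi(y)-y\in3V_j$. Hence $y_j\in M_j+V_j$ implies $[y_j,\pi(y_j)]\subset M_j+4V_j$, and then $y_{j+1}\in M_{j+1}+V_{j+1}$. Induction completes the proof. □

Fix a continuous mapping $\pi$ of $Z$ into a polytope $P_1$, and write $\pi_t(y):=(1-t)y+t\pi(y)$. A *path* of length $r$ for a mapping $\Theta$ is a point $(z_0,\dots,z_r;t_1,\dots,t_r)\in Z^{r+1}\times[0,1]^r$ such that

$$z_0\in P_1,\qquad z_j\in\pi_{t_j}\big(\Theta(z_{j-1})\big)\quad(1\le j\le r).$$

**Lemma 3.** *Let $\mathcal B\subset Z^{r+1}\times[0,1]^r$ be closed and contain no path for $\Phi$. Then there are a polytope $P\supset P_1$ and a continuous $\varphi:P\to P$ such that $\mathcal B$ contains no path for $\varphi$.*

*Proof.* Apply Lemma 2 to $\Theta(w):=\Phi([w,\pi(w)])$ and $M:=\Phi(P_1)$. For each $V$ this gives a projection $\pi^V$. A path for $\pi^V\circ\Phi$ has the form $z_j=\pi_{t_j}(\pi^V(y_j))$ with $y_j\in\Phi(z_{j-1})$. Here $y_1\in M$ and $y_{j+1}\in\Theta(\pi^V(y_j))$. So $y_j\in\Theta^{j-1}(M)+V$ and $\pi^V(y_j)-y_j\in V$.

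If $\mathcal B$ contained such a path for every $V$, a subnet would converge to a path for $\Phi$ in $\mathcal B$. So we can fix $\pi':=\pi^V$ such that $\mathcal B$ contains no path for $\pi'\circ\Phi$. Let $P$ be a polytope containing $P_1$ and $\pi'(Z)$.

For each $V$ there is a continuous $\varphi^V:P\to Z$ whose graph lies in $\operatorname{graph}(\Phi|_P)+V\times V$. We recall the argument, which is due to Cellina [6]. Cover $P$ by finitely many Euclidean balls with centres $a_i$, so small that the doubled ball around $a_i$ lies in $a_i+V$ and is mapped into $\Phi(a_i)+V$. Combine points $b_i\in\Phi(a_i)$ by a subordinate partition of unity. At a given point, all the $b_l$ which contribute lie in the convex set $\Phi(a_i)+V$, where $a_i$ is the centre of the largest contributing ball.

The paths for $\pi'\circ\varphi^V$ lie in the compact set $P^{r+1}\times[0,1]^r$, and $\operatorname{graph}(\Phi|_P)$ is compact. If $\mathcal B$ contained such a path for every $V$, a subnet would converge to a path for $\pi'\circ\Phi$ in $\mathcal B$. Thus $\varphi:=\pi'\circ\varphi^V$ is as required for some $V$. □

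We write $\operatorname{ind}$ for the fixed point index on polytopes [13], and we use the *mod $m$ theorem* [20], [25]. It reads as follows. Let $\psi:P\to P$ be continuous, $W$ open in $P$, and $m$ prime. If $\psi^m$ has no fixed point on $\partial W$ and $\psi$ maps the set of fixed points of $\psi^m$ in $W$ into itself, then $\operatorname{ind}(\psi^m,W)\equiv\operatorname{ind}(\psi,W)\pmod m$.

Both parts of the next lemma are classical.

**Lemma 4.** *Let $P$ be a polytope.*

(a) *Let $\Psi:P^p\to P^p$ be continuous and commute with $\tau$. Let $\Omega\subset P^p$ be open and invariant, with no constant point in $\Omega$ and no fixed point of $\Psi$ on $\partial\Omega$. Then $p$ divides $\operatorname{ind}(\Psi,\Omega)$.*

(b) *Let $\psi:P\to P$ be continuous, $W$ open in $P$, $z_*\in W$ and $k\ge1$. If $\psi^i([z_*,z])\subset W$ for all $z\in\overline W$ and $k\le i\le2k$, then $\operatorname{ind}(\psi,W)=1$.*

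*Proof.* (a) Regard $P$ as a subset of $\mathbb R^d$, and let $\varrho$ be the nearest point projection onto $P^p$. The index is the degree of the equivariant mapping $z-\Psi(\varrho z)$ on a small invariant neighbourhood of the fixed points in $\Omega$. There the action is free. By transversality on the quotient manifold, the mapping can be approximated by a smooth equivariant one with regular zeros. The derivatives along an orbit of zeros are conjugate, so each orbit contributes $\pm p$.

(b) By iteration the inclusion holds for all $i\ge k$. For a prime $m\ge k$, the homotopy $\psi^m((1-t)z+tz_*)$ shows that $\operatorname{ind}(\psi^m,W)=1$. If $z=\psi^m(z)\in W$, then $\psi(z)=\psi^{m+1}(z)\in W$. So $\operatorname{ind}(\psi,W)\equiv1\pmod m$ for all large primes $m$. □

Let $\Lambda:=\{\lambda\in[0,1]^{\mathbb Z_p}\mid\max_j\lambda_j=1\}$. Let $\Lambda_0$ consist of those $\lambda\in\Lambda$ which vanish at $n-1$ cyclically consecutive indices. Write $e_0$ for the unit vector at the index $0$ and $\mathbf 1:=(1,\dots,1)$. The following lemma is where the genus enters.

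**Lemma 5.** *Let $\mathcal S_p$ be compact and $\Phi^n$ locally compact. Let $p>n$ and $\gamma(\mathcal S_p)<2\lfloor p/n\rfloor$. Then there are an invariant open set $O$ with $\mathcal S_p\subset O\subset Z^p$ and a continuous $\lambda:Z^p\times[0,1]\to\Lambda$ such that*

$$\lambda(\cdot,0)\text{ is equivariant},\qquad\lambda(\cdot,1)\equiv e_0,\qquad\lambda(O\times[0,1])\subset\Lambda_0.$$

*Proof.* If $\mathcal S_p=\emptyset$, take $O:=\emptyset$ and $\lambda(z,s):=(1-s)\mathbf 1+se_0$. Otherwise $n\ge2$. Put $q:=\lfloor p/n\rfloor$, so that $q<p/n<q+1$.

Let $\mathcal N(p,k)$ be the complex on $\mathbb Z_p$ whose maximal simplices are the sets of $k+1$ consecutive vertices. By [1], Theorem 3.6, it is homotopy equivalent to $S^{2l+1}$ if $0\le k\le p-2$ and $\frac l{l+1}<\frac kp<\frac{l+1}{l+2}$. Radial projection identifies $\Lambda_0$ with $\mathcal N(p,p-n)$. Taking $l=q-1$, we see that $\Lambda_0$ is $(2q-2)$-connected.

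Since $J_{2q-1}$ is a free complex of dimension $2q-2$, an equivariant mapping $J_{2q-1}\to\Lambda_0$ can be built cell by cell, and it is null-homotopic. So there is a continuous $H:J_{2q-1}\times[0,1]\to\Lambda_0$ with $H(\cdot,0)$ equivariant and $H(\cdot,1)\equiv e_0$.

By hypothesis there is an equivariant $a=(a_{ij}):\mathcal S_p\to J_{2q-1}$. As $\mathcal S_p$ is compact and $Z^p$ is completely regular, each $a_{i0}$ extends to a nonnegative continuous function on $Z^p$. Put $a_{ij}:=a_{i0}\circ\tau^j$, and then replace $a_{ij}$ by $(a_{ij}-\sum_{l\ne j}a_{il})^+$. This changes nothing on $\mathcal S_p$, and each row now has at most one positive entry.

Let $|a|:=\sum a_{ij}$, $\chi:=\min\{1,2|a|\}$ and $O:=\{|a|>1/2\}$. Define $\lambda$ by dividing

$$\chi\,H(a/|a|,s)+(1-\chi)\big((1-s)\mathbf 1+se_0\big)$$

by its largest coordinate, the first term being $0$ where $a=0$. □

**Theorem 2.** *Let $Z$ be a nonempty convex set, $\Phi:Z\rightrightarrows Z$ and $n\ge1$. Suppose that:*

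(i) *$\Phi$ is upper semicontinuous, and its values are nonempty, compact and convex;*

(ii) *$\Phi^n$ is locally compact, and some compact subset of $Z$ contains a cluster point of every orbit;*

(iii) *$\gamma(\mathcal S_p)<2\lfloor p/n\rfloor$ for at least one prime $p>n$.*

*Then $\Phi$ has a fixed point.*

*Proof.* Suppose not, so that no cycle is constant. Take $K$ from Lemma 1 and $O,\lambda$ from Lemma 5. We shall compute the index of a cyclic mapping of Fuller's type [11] in two ways. The weights $\lambda_j$ will decide where in the cycle a projection is inserted.

*Step 1: choice of neighbourhoods.* Fix $z_*\in K$ and let $K^+:=\bigcup_{z\in K}[z_*,z]$, which is compact. Choose $V_*$ so small that $\Phi^n$ is compact on the closure $U$ of $(K^++V_*)\cap Z$. Put $W:=(K+V_*)\cap Z$. Then $[z_*,z]\subset U$ for all $z\in\overline W$.

Each element of the compact set $\mathcal C_p\setminus O$ has a regular coordinate. So there is an open $R\subset Z$, on which $\Phi$ is compact, such that each of these elements has a coordinate in $R$. The non-constant $z\in W^p$ which lie in $O$ or have a coordinate in $R$ form an invariant open neighbourhood of $\mathcal C_p$. Choose an invariant open $\Omega\supset\mathcal C_p$ whose closure lies in this neighbourhood.

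By Lemma 1 there is a compact $M\subset Z$ with

$$K\cup\Phi(R)\cup\Phi^n(U)\subset M,\qquad\Phi(M)\subset M,$$

and there is $k\ge1$ with $\Phi^j(M)\subset K$ for all $j\ge k$. Choose $V$ with $2V\subset V_*$ such that for $y,z\in Z^p$

$$\big(y_j\in\Phi(z_{j-1})\cap(M+V),\ \ z_j-y_j\in V\quad\forall j\big)\ \Longrightarrow\ z\in\Omega.\tag{5}$$

This is possible, since otherwise a net of counterexamples would cluster at a cycle outside $\Omega$. Apply Lemma 2 to $\Phi$, $M$, $r:=2kp$ and $V$. We get $\pi:Z\to P_1$, and we may assume $z_*\in P_1$.

*Step 2: a priori estimates.* We claim that the following statements hold for $\Theta=\Phi$.

(A) If $z\in\overline\Omega$, $s\in[0,1]$ and $z_j\in\pi_{\lambda_j(z,s)}(\Theta(z_{j-1}))$ for all $j\in\mathbb Z_p$, then $z\in\Omega$.

(B) If $z\in Z^p$, $z_0\in\overline W$ and the same inclusions hold with $s=1$, then $z\in\Omega$.

(C) $(\pi\circ\Theta^p)^i(U\cap P_1)\subset W$ for $k\le i\le2k$.

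For (A) and (B), write $z_j=\pi_{\lambda_j}(y_j)$ with $y_j\in\Phi(z_{j-1})$. It suffices to find one $y_j$ in $M$. Lemma 2, applied once around the cycle from that index, then gives the premise of (5).

In (A), if some $z_{j-1}$ lies in $R$, then $y_j\in M$. Otherwise $z\in O$, so $\lambda_{j+1}=\dots=\lambda_{j+n-1}=0$ for some $j$. Then $y_{j+n}\in\Phi^n(z_j)\subset M$, because $z_j\in W\subset U$. In (B) we have $\lambda=e_0$ and $n<p$, so $y_n\in\Phi^n(z_0)\subset M$.

For (C), consider a path with $z_0\in U$ in which $t_j=1$ for $p\mid j$ and $t_j=0$ otherwise. With the same notation, $y_n\in M$. Lemma 2 gives $y_{ip}\in\Phi^{ip-n}(M)+V$ and $z_{ip}-y_{ip}\in V$. Since $ip-n\ge i\ge k$, we obtain $z_{ip}\in K+2V$, and so $z_{ip}\in W$.

*Step 3: reduction to finite dimensions.* Let $\mathcal B\subset Z^{r+1}\times[0,1]^r$ be the union of three sets:

- the periodic continuations, from any starting index, of the pairs $(z,\lambda(z,s))$ with $z\in\partial\Omega$ and $s\in[0,1]$;
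- the periodic continuations, from the index $0$, of the pairs $(z,e_0)$ with $z_0\in\overline W$ and $z\notin\Omega$;
- the points with $t_j$ as in the proof of (C), $z_0\in U$, and $z_{ip}\notin W$ for some $i$ with $k\le i\le2k$.

All three sets are closed; for the first one this uses the compactness of $[0,1]$. By Step 2, $\mathcal B$ contains no path for $\Phi$. Take $P$ and $\varphi$ from Lemma 3.

In (A) and (B) some weight $\lambda_j$ equals $1$, and the corresponding $z_j$ lies in $P_1$. Hence any violation of (A), (B) or (C) for $\varphi$ would produce a path for $\varphi$ in $\mathcal B$. So the three statements hold for $\Theta=\varphi$, with points taken in $P$.

*Step 4: the index.* Define $\Psi_s:P^p\to P^p$ by

$$\Psi_s(z)_j:=\pi_{\lambda_j(z,s)}\big(\varphi(z_{j-1})\big).$$

By (A), $d:=\operatorname{ind}(\Psi_s,\Omega\cap P^p)$ is defined and independent of $s$. Since $\Psi_0$ commutes with $\tau$, Lemma 4(a) shows that $p$ divides $d$.

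On the other hand, (B) and excision give $d=\operatorname{ind}(\Psi_1,(W\cap P)\times P^{p-1})$, where the first factor refers to $z_0$. Put $\psi:=\pi\circ\varphi^p$. In the formula for $\Psi_1$, replace each argument $z_j$ $(0\le j<p)$ by $(1-t)z_j+t\varphi^j(z_0)$. This homotopy does not change the fixed points, and it ends at

$$z\mapsto\big(\psi(z_0),\varphi(z_0),\dots,\varphi^{p-1}(z_0)\big).$$

By (B), $\psi$ has no fixed point on $\partial W$. So we may deform the last $p-1$ components to constants, and the product formula gives $d=\operatorname{ind}(\psi,W\cap P)$. As $\psi(P)\subset P_1$, this equals $\operatorname{ind}(\psi|_{P_1},W\cap P_1)$. By (C) and Lemma 4(b) we get $d=1$, a contradiction. □

## 4. The limiting case.

We now show that the strict inequality in assumption (vi) cannot be replaced by a weak one. The genus will be estimated through Fourier coefficients, by means of a known fact about trigonometric polynomials; compare [12] and [1], Section 5.

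**Lemma 6.** *Let $q\ge1$. Let $w\ge0$ be continuous, periodic and not identically zero, and let it vanish on an interval whose length is the fraction $1/(q+1)$ of the period. Then one of the Fourier coefficients of $w$ of orders $1,\dots,q$ is nonzero.*

*Proof.* We may assume that the period is $2\pi$ and that $w=0$ on $[-\alpha,\alpha]$, where $\alpha:=\pi/(q+1)$. Put

$$E(\theta):=\frac{1+\cos(q+1)\theta}{\cos\theta-\cos\alpha}.$$

The numerator is a polynomial of degree $q+1$ in $\cos\theta$ with a double zero at $\cos\alpha$. So $E$ is a trigonometric polynomial of degree $q$ which vanishes at the $q+1$ equidistant points $(2j+1)\alpha$. Its constant term is therefore $0$. Since $E<0$ almost everywhere on $\alpha<|\theta|\le\pi$, we have $\int wE<0$, and the assertion follows. □

**Theorem 3.** *Let $n\ge2$, and let $p>n$ be prime. There is a problem (2) in Hilbert spaces with the following properties:*

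(i) *$C$ is compact and convex, and $D$ is the closed unit ball of $\ell_2$;*

(ii) *$S$ and $T$ are single-valued and continuous, and $f=g=0$;*

(iii) *$\Phi^n$ is compact on $C\times D$;*

(iv) *$\gamma(\mathcal S_p)=\gamma(\mathcal C_p)=2\lfloor p/n\rfloor$;*

(v) *the problem has no solution.*

*Proof.* Put $q:=\lfloor p/n\rfloor$ and $a_0:=p/(q+1)$, so that $1\le a_0<n$. Choose $a>a_0$, an irrational $\ell>0$ and $\eta\in(0,\frac12]$, and then $\varepsilon\in(0,\eta]$, such that

$$a+\ell+(n+2)\eta\le n,\qquad\Big(1+\frac p{a-a_0}\Big)\varepsilon<\operatorname{dist}(p,\ell\mathbb Z).\tag{6}$$

*Step 1: a controlled system.* By Kinoshita [15] there are a compact contractible $L_0\subset\mathbb R^3$ and a continuous $h^0:L_0\to L_0$ without fixed points. On $L:=L_0^p$ put $h(x_1,\dots,x_p):=(x_2,\dots,x_p,h^0(x_1))$. Then $L$ is contractible and $h^p$ has no fixed point.

After scaling, $L$ lies in a closed ball $Q\subset\mathbb R^{3p}$ of diameter $1$. Fix $x_*\in L$. By contractibility and Tietze's theorem there is a continuous family $h_t:Q\to Q$, $0\le t\le1$, with

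$$h_t(L)\subset L,\qquad h_t|_L=h\ \ (t\le\tfrac12),\qquad h_t\equiv x_*\ \ (t\ge\tfrac34).$$

Define

$$\delta(x):=\sup_{k\ge0}\ \sup_{t_1,\dots,t_k}e^{-\eta k}\operatorname{dist}(h_{t_k}\cdots h_{t_1}x,L),\qquad\nu(x):=-\log\delta(x)\in[0,\infty].$$

The function $\delta$ is a uniform limit of continuous functions. It vanishes exactly on $L$, and $\delta(h_tx)\le e^\eta\delta(x)$.

Let $\Delta:=\{d\in[0,a]\mid\operatorname{dist}(d,\ell\mathbb Z)\ge\varepsilon\}$; note that $\varepsilon\in\Delta$. Let $B$ be the set of all $u:[0,\infty)\to[0,1]$ with Lipschitz constant at most $2/\varepsilon$ such that

$$u(s)+u(s')\le1\quad\text{whenever }|s-s'|\in\Delta.\tag{7}$$

The set $B$ is convex, and compact for locally uniform convergence. On $B$ this topology agrees with that of $L^2(e^{-s}ds)$. So $C:=Q\times B$ is a compact convex subset of a Hilbert space. Put

$$\Gamma(x,u):=\big(h_{m(u)}(x),\,u(\cdot+1)\big),\qquad m(u):=\max_{[0,1]}u,$$

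$$\mu(u):=\max_{s\ge0}e^{-s}(4u(s)-3)^+,\qquad K:=\{(x,u)\in C\mid\delta(x)\le\mu(u)\}.$$

The mappings $\Gamma:C\to C$ and $\mu$ are continuous, and $K$ is compact. We have

$$\delta(x)\le e^\eta\mu(u)\ \Longrightarrow\ \Gamma(x,u)\in K.\tag{8}$$

Indeed, if $m(u)\ge3/4$, then the first component of $\Gamma(x,u)$ is $x_*$. Otherwise the shift multiplies $\mu$ by $e$, while $\delta$ grows at most by the factor $e^\eta$, and $2\eta\le1$. In particular $\Gamma(K)\subset K$.

*Step 2: the periodic points.* Let $(x,u)\in K$ be fixed by $\Gamma^p$. Then $u$ has period $p$. If $u\le1/2$ everywhere, then $\mu(u)=0$, so $x\in L$ and $h^p(x)=x$, which is impossible. Hence $w:=(u-\frac12)^+$ is not identically zero.

We claim that $w$ vanishes on an interval of length $a_0$. Otherwise every such closed interval contains a point where $u>1/2$. Starting from one such point $s$, we can reach $s+p$ through such points, with steps of length at most $a$. All steps but the last can be taken of length at least $a-a_0$, so there are at most $1+p/(a-a_0)$ of them. By (7) each step is within $\varepsilon$ of $\ell\mathbb Z$. This contradicts (6).

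By Lemma 6, the vector $c\in\mathbb C^q$ with the components

$$c_k:=\int_0^pw(s)e^{-2\pi iks/p}\,ds\qquad(1\le k\le q)$$

is nonzero. Applying $\Gamma$ multiplies $c_k$ by $e^{2\pi ik/p}$. As $q<p$, this defines a free action of $\mathbb Z_p$ on $S^{2q-1}$, and $c/|c|$ is equivariant. Consequently $\Gamma$ has no fixed point in $K$. By (4), the fixed points of $\Gamma^p$ in $K$ form a set of genus at most $2q$.

*Step 3: steering into $K$.* Let $b(s):=(1-2\operatorname{dist}(s,\ell\mathbb Z)/\varepsilon)^+$. On the part of $C$ where $\delta(x)>0$, choose a continuous $\chi$ with values in $[0,1]$, equal to $0$ where $\delta\le\mu$ and to $1$ where $\delta\ge e^\eta\mu$. For $t\ge0$ and $(x,u)$ in this part, define

$$v(s):=\chi(x,u)\min\Big\{b(s+t),\ \tfrac2\varepsilon\big(s-\nu(x)-a-\eta\big)^+\Big\}\quad(s\in\mathbb R),$$

$$v^*(s):=\max_{|d|\in\Delta}v(s+d),\qquad\tilde u:=\max\{v,\min\{u,1-v^*\}\}.$$

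For $x\in L$ put $\tilde u:=u$. Set $I_t(x,u):=(x,\tilde u)$.

The function $\tilde u$ has Lipschitz constant at most $2/\varepsilon$. If $|s-s'|\in\Delta$, then one of $v(s),v(s')$ is zero, and $v(s)\le v^*(s')$, $v(s')\le v^*(s)$. Together with (7) for $u$, this gives (7) for $\tilde u$. So $I_t$ maps $C$ into $C$. It has the following properties:

(a) $I_t$ is the identity on $K$, and $\tilde u(s)=u(s)$ for $s\le\nu(x)+\eta$;

(b) if $u(s)=1$ and $s+t\in\ell\mathbb Z$, then $\tilde u(s)=1$, because $v^*(s)=0$;

(c) if $\delta(x)>e^\eta\mu(u)$, then $\tilde u(s_0)=1$ for some $s_0\le\nu(x)+a+\ell+2\eta$ with $s_0+t\in\ell\mathbb Z$.

The mapping $I_t$ is $\ell$-periodic in $t$ and jointly continuous in $(x,u,t)$. At points with $x\in L$ the continuity follows from (a), since $\nu\to\infty$ there.

Put $\Gamma_t:=\Gamma\circ I_t$. All $\Gamma_t$ agree with $\Gamma$ on $K$, and we claim that

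$$\Gamma_{t+n-1}\circ\dots\circ\Gamma_{t+1}\circ\Gamma_t(C)\subset K.\tag{9}$$

Let $(x_i,u_i)$ be the successive images of $(x,u)\notin K$. It suffices to show that one of the first $n$ images lies in $K$.

Suppose first that $\delta(x)\le e^\eta\mu(u)$. The maximum defining $\mu(u)$ is attained at some $s$ with $e^{-s}\ge e^{-\eta}\delta(x)$, that is, $s\le\nu(x)+\eta$. By (a), $\mu(\tilde u)\ge\mu(u)$. So $(x_1,u_1)\in K$ by (8).

Otherwise take $s_0$ from (c). By (b), the second component of $I_{t+i}(x_i,u_i)$ equals $1$ at $s_0-i$, as long as $s_0-i\ge0$. If $s_0\le n$, then $s_0-i\in[0,1]$ for some $i<n$, and hence $x_{i+1}=x_*$. If $s_0>n$, then $u_n(s_0-n)=1$, and (6) gives

$$s_0-n\le\nu(x)-n\eta\le\nu(x_n).$$

Thus $\mu(u_n)\ge e^{-(s_0-n)}\ge\delta(x_n)$. This proves (9).

*Step 4: making the system autonomous.* Let $\omega:[0,\infty)\to D$ be the polygonal path which passes through the $j$-th basis vector of $\ell_2$ at time $j$, for $j=0,1,\dots$ It is a homeomorphism onto a closed subset of $\ell_2$. For $z=(x,u)\in C$ put $\rho(z):=(\delta(x)-\mu(u))^+\in[0,1]$, which vanishes exactly on $K$.

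The points $(z,\rho(z)\omega(t))$ with $z\notin K$ and $t\ge0$ form a closed subset of the metric space $(C\setminus K)\times D$, and $t$ is a continuous function on this subset. Extend it to a continuous $\theta:(C\setminus K)\times D\to[0,\infty)$, and put $\theta:=0$ on $K\times D$. Define

$$S(z,y):=\Gamma_{\theta(z,y)}(z),\qquad T(z,y):=\rho\big(S(z,y)\big)\,\omega\big(\theta(z,y)+1\big).$$

These mappings are clearly continuous outside $K\times D$. If $z\to\bar z\in K$, then $\Gamma_t(z)\to\Gamma(\bar z)\in K$ uniformly in $t$, by periodicity. Hence $S\to\Gamma(\bar z)$ and $T\to0$, so both are continuous everywhere. With $f=g=0$ we have $\Phi=(S,T)$.

Along an orbit $(z_i,y_i)$ of $\Phi$, the value of $\theta$ increases by $1$ at each step as long as $z_i\notin K$. Once $z_i\in K$, the index of $\Gamma_t$ no longer matters. So $z_{i+1}=\Gamma_{\theta(z_0,y_0)+i}(z_i)$ for all $i$, and (9) yields

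$$\Phi^n(C\times D)\subset K\times\{0\}.$$

This proves (iii). All cycles lie in $K\times\{0\}$, where $\Phi(z,0)=(\Gamma(z),0)$. Step 2 now gives (v) and $\gamma(\mathcal C_p)\le2q$. Finally, $\gamma(\mathcal C_p)\ge\gamma(\mathcal S_p)\ge2q$ by Theorem 1, and (iv) follows. □

**Remark 3.** The example depends on $n$ and $p$, and the optimality concerns the genus. We do not claim that the dimension bound in Corollary 1(b) is optimal. Nor do our results cover the vector-valued form of (2) studied in [10], or the coercive and condensing settings mentioned in Section 1. For $n=1$ there are no singular points, so (vi) is void; for the classical fixed point theory of that case see [9], [16].
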